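# A Multilevel Dual Method for Box-Constrained Deblurring: Nearly Linear Time for Random Images under Separable Blurs with Simple Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is given for box-constrained Tikhonov deblurring of an image with $n$ pixels and regularization parameter $\lambda^2$, where $n^{-1/2}\le\lambda\le1$. The blur is periodic, separable, nonnegative and of fixed finite support, and its one-dimensional transfer functions have only simple zeros. Averaging blurs are examples. Up to logarithmic factors, the algorithm computes the constrained minimizer to any prescribed accuracy in $n/\sqrt\lambda$ operations for all data, compared with $n/\lambda$ for optimally tuned splitting and gradient methods. We then take a random image in which each pixel, given its predecessors, has a density bounded above and below, and we allow arbitrary noise of root mean square size $O(\lambda)$. With high probability the expected cost of the same algorithm is then $n$, up to logarithmic factors, whatever the condition number. When a transfer function has a zero, local methods cannot achieve this bound.

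**AMS subject classifications:** 68U10, 65K10, 65N55, 65Y20, 90C20

**Key words:** Linear least-squares problems, box constraints, image deblurring, multilevel methods, dual coordinate descent, complexity.

## 1. Introduction

This paper concerns the cost of solving

$$\min_{x\in\Omega}\Big\{f(x):=\frac12\|Ax-c\|^2+\frac{\lambda^2}{2}\|Bx-d\|^2\Big\},\qquad \Omega=[0,1]^n, \tag{1.1}$$

where $A$ is a blurring matrix, $B$ is a regularization matrix, $c$ is the observed image, and the dynamic range has been scaled to $[0,1]$.

For periodic convolutions $A$ and $B$, the unconstrained problem is solved by a few fast Fourier transforms (FFTs), however small $\lambda$ is. Chan, Tao and Yuan [4] found that imposing the box gives better restorations than clipping the unconstrained solution. They proposed a linearized alternating direction method of multipliers (ADMM), and proved that it converges. Each of its iterations costs about as much as one unconstrained solve. We ask whether the *entire* constrained problem can be solved at nearly that cost.

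The obstacle is that the transfer functions of common blurs have zeros, so the condition number $\kappa$ of (1.1) is of order $\lambda^{-2}$. Accelerated projected gradient methods [18] and optimally tuned ADMM [9] take $O(\sqrt\kappa)$ iterations per digit, or about $n/\lambda$ operations. For general matrices accessed through products, the factor $\sqrt\kappa$ is unavoidable even without constraints [6]. Newton-type methods [17] lead to linear systems that the FFT no longer diagonalizes, and one Cholesky factorization by nested dissection takes order $n^{3/2}$ operations [8]. Nearly linear time is known for bound-constrained quadratics whose Hessian is a graph Laplacian [5], but the Hessian of (1.1) is not of this kind. To our knowledge, no nearly linear bound uniform in $\lambda$ is known for (1.1), even for the $3\times3$ average.

We assume throughout that the image is $N\times N$, where $n=N^2$ and $N\ge2$ is a power of two, and that the following conditions hold.

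* **(A1)** $A=T_1\otimes T_2$, where $T_j$ is periodic convolution with a fixed, finitely supported, nonnegative sequence $h_j$ of sum one. All real zeros of $\hat h_j(\omega)=\sum_m h_j(m)e^{-\mathrm im\omega}$ are simple.
* **(A2)** $\|B\|\le C_B$ and $A^\top A+B^\top B\succeq C_B^{-1}I$. Products with $B$ and $B^\top$ cost $O(n\log n)$.
* **(A3)** $1/N\le\lambda\le1$.

Condition (A1) covers the averaging and truncated Gaussian blurs tested in Ref. [4], but not its oblique motion blur. Condition (A2) holds for the identity and the periodic gradient, and it makes the minimizer $x^*$ unique.

Under these conditions we prove two bounds for one algorithm. Both omit powers of logarithms, including those of the required accuracy.

* For all $c$ and $d$, the cost is $n/\sqrt\lambda$ (Theorem 3.1). Thus $\kappa^{1/2}$ is replaced by $\kappa^{1/4}$.
* Let $c$ be a blurred image plus any noise of root mean square size $O(\lambda)$, and let $\|d\|=O(\sqrt n)$. If the image is *regular* in the sense of Definition 4.1 and has $k$ exactly black or white pixels, the expected cost is $n+k/\sqrt\lambda$ (Theorem 4.1). Random images with conditional densities bounded above and below have $k=0$, and are regular with high probability (Theorem 4.2).

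The second case includes the Bayesian model for which (1.1) is the maximum a posteriori estimate. When the transfer function has a zero, local methods need about $\lambda^{-1/2}$ full sweeps even on such images (Proposition 4.1).

Several ingredients are borrowed. Our metric is a tensor-product multilevel preconditioner [2,10], with modulated coarse functions as in Ref. [3]. We apply Hildreth's dual coordinate method [11], accelerated through proximal points as in Ref. [16]. Random coordinate steps were combined with tree data structures for Laplacian systems in Refs. [13,15]. Zero updates are skipped in Ref. [12], and continuation keeps the iterates sparse in Ref. [20]. The stabilizing effect of bounds is familiar from Refs. [7,19], and our proof of it uses the Gaussian margin argument of Ref. [14].

The new point is a balance between two quantities. At regularization scale $t$, the dual method needs about $t^{-1/2}$ sweeps. For a regular image, each sweep can be carried out in about $t^{1/2}n$ operations, including the detection of all constraints that become violated.

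Section 2 derives the algorithm, and Section 3 proves convergence and the bound for arbitrary data. Section 4 establishes the nearly linear bound, and Section 5 discusses its scope.

## 2. The Multilevel Dual Approach

Let $0<\varepsilon<1$ be the required accuracy, and put

$$\Lambda=\log\big(n(2+\|c\|+\|d\|)/\varepsilon\big).$$

The letter $C$ denotes constants depending only on the fixed quantities in (A1) and (A2). We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and $\|x\|_M^2=x^\top Mx$. Exact real operations and uniform random choices of an index have unit cost. A rectangle is a product of two cyclic intervals. Finally, let

$$\|x\|_t^2=\|Ax\|^2+t^2\|x\|^2 .$$

### 2.1. A multilevel metric

We first represent this norm by functions of which only a few meet any one pixel.

**Lemma 2.1.** *There are explicit vectors $\varphi_\alpha\in\mathbb R^n$, rectangles $R_\alpha$ and numbers $a_\alpha\ge1$ with the following properties.*

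(i) *The vector $\varphi_\alpha$ vanishes outside $R_\alpha$, $|R_\alpha|\le4a_\alpha$, and $\|\varphi_\alpha\|_\infty\le Ca_\alpha^{-1/2}$. Each pixel lies in $R_\alpha$ for at least one and at most $\nu=C\log^2n$ indices $\alpha$.*

(ii) *For $1/N\le t\le1$ and every $x$, the quantity*

$$\min\Big\{\sum_\alpha(a_\alpha^{-2}+t^2)w_\alpha^2\ :\ \sum_\alpha w_\alpha\varphi_\alpha=x\Big\} \tag{2.1}$$

*is within a factor $C\log^2n$ of $\|x\|_t^2$.*

*Proof.* Consider one factor $T$ with kernel $h$. Let $\mathcal K$ be the space of real sequences $g(m)=\sum_\omega g_\omega e^{\mathrm im\omega}$, where $\omega$ runs over the $p$ zeros of $\hat h$ modulo $2\pi$. Then $h*g=0$, and both $\mathcal K$ and the norm $|g|^2=\sum|g_\omega|^2$ are shift invariant.

Let $\psi_\ell(m)=\max(0,1-|m|/\ell)$. For a power of two $\ell$ with $\ell_0\le\ell\le N/2$, the functions of level $\ell$ are

$$\ell^{-1/2}(\psi_\ell\, g)(\cdot-j\ell),\qquad 0\le j<N/\ell,$$

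wrapped periodically, with $g$ in an orthonormal basis of $\mathcal K$. The power of two $\ell_0>p+1$ is fixed below. Level $1$ consists of the unit vectors. The spans $V_\ell$ decrease as $\ell$ grows, since $\psi_{2\ell}$ is a combination of three translates of $\psi_\ell$. We claim that a combination $v$ of level $\ell$ with coefficients $w$, and any $b\in\mathbb R^N$, satisfy

$$C^{-1}\|w\|\le\|v\|\le C\|w\|,\qquad \|Tv\|\le\frac C\ell\|w\|,\qquad \operatorname{dist}(b,V_\ell)\le C\ell\|Tb\|. \tag{2.2}$$

This is clear for $\ell=1$. For the other levels, $v$ has the form $\ell^{-1/2}((1-m/\ell)g+(m/\ell)g')$ between consecutive nodes. As $\ell\to\infty$, its squared norm on that cell tends to the positive definite form $\int_0^1|(1-s)g+sg'|^2\,ds$ on $\mathcal K^2$. This gives the first claim when $\ell_0$ is large enough.

The second claim follows from bounded overlap and

$$h*(\psi_\ell g)(m)=\sum_j h(j)\big(\psi_\ell(m-j)-\psi_\ell(m)\big)g(m-j)=O(|g|/\ell).$$

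For the third, let $D=\prod_\omega(\mathsf S-e^{\mathrm i\omega})$, where $\mathsf Sb(m)=b(m+1)$. Since the zeros are simple, Parseval's identity gives $\|Db\|\le C\|Tb\|$. Choose $g_j\in\mathcal K$ to agree with $b$ at the first $p$ points of $I_j=(j\ell-\ell,j\ell+\ell)$. Then $D(b-g_j)=Db$ with zero initial values. All solutions of $Dg=0$ are bounded, so $|b-g_j|\le C\sum_{I_j}|Db|$ on $I_j$. Hence $\|b-g_j\|_{I_j}\le C\ell\|Db\|_{I_j}$. The hats sum to one, so $\sum_j\psi_\ell(\cdot-j\ell)g_j$ is the required approximation.

Let the $\varphi_\alpha$ be all tensor products of the functions constructed for $T_1$ and $T_2$, and put $a_\alpha=\ell_1\ell_2$ at level $(\ell_1,\ell_2)$. There are $O(\log^2n)$ levels, and (i) follows. By (2.2), a combination of one level has $\|\cdot\|_t$-norm at most $C((\ell_1\ell_2)^{-1}+t)\|w\|$. The Cauchy–Schwarz inequality then gives the lower bound for (2.1).

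For the upper bound, let $\Delta_\ell$ be the orthogonal projection onto the complement in $V_\ell$ of the next coarser space. At the coarsest level, let it project onto $V_\ell$. Then $x$ is the sum of the pieces $(\Delta_{\ell_1}\otimes\Delta_{\ell_2})x$, each of norm at most $\|x\|$.

Except at the coarsest level, (2.2) gives $\Delta_\ell\preceq C\ell^2T^\top T$. A piece with neither level coarsest therefore has norm at most $C\ell_1\ell_2\|Ax\|$. For the other pieces, $(\ell_1\ell_2)^{-1}\le C/N\le Ct$. In both cases, expanding the piece in its own level contributes at most $C\|x\|_t^2$ to (2.1). □

### 2.2. Continuation and the dual subproblem

The computation proceeds in *stages*. First $t$ runs downwards through the numbers $2^j\lambda\le1$, $j\ge0$. At stage $t$ we minimize

$$F(x)=f(x)+\frac{t^2}{2}\|x-x^\circ\|^2$$

over $\Omega$, where $x^\circ\in\Omega$ is the iterate at the start of the stage. A last stage has $t=\lambda$ and $F=f$.

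By (A2), the Hessian $H$ of $F$ satisfies $C^{-1}\|x\|_t\le\|x\|_H\le C\|x\|_t$ in every stage. Define

$$G=G_t=\gamma\sum_\alpha\frac{\varphi_\alpha\varphi_\alpha^\top}{a_\alpha^{-2}+t^2}.$$

The minimum (2.1) equals $\gamma\|x\|^2_{G^{-1}}$, and $a^{-1}/(a^{-2}+t^2)\le1/(2t)$. By Lemma 2.1, we can therefore choose $\gamma=1/(C\log^2n)$ and $\Gamma=C\log^4n$ so that

$$\|x\|_t^2\le\|x\|_{G^{-1}}^2\le\Gamma\|x\|_t^2,\qquad H\preceq G^{-1}\preceq\Gamma H,\qquad G_{ii}\le\frac1t. \tag{2.3}$$

In particular $(2\Gamma)^{-1}I\preceq G\preceq t^{-2}I$. Coordinate steps will exploit the fact that the diagonal of $G$ is much smaller than this upper bound.

Call $(x,z)$ *complementary* if $x\in\Omega$, with $x_i=0$ whenever $z_i>0$ and $x_i=1$ whenever $z_i<0$. Any two such pairs satisfy

$$\langle z-z',x-x'\rangle\le0. \tag{2.4}$$

The minimizer $x_F$ of $F$ on $\Omega$ is characterized by complementarity of $(x_F,\nabla F(x_F))$.

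Given a complementary pair $(x,z)$, we set

$$r=\nabla F(x)-z,\qquad y=x-Gr,\qquad X(\zeta)=y+G(\zeta-z).$$

The dual of a projected gradient step in the metric $G^{-1}$ is to minimize

$$\Psi(\zeta)=\frac12\|\zeta-z\|_G^2+\langle y,\zeta\rangle+\sum_i\max(0,-\zeta_i). \tag{2.5}$$

Let $z^+$ be the minimizer, $\Psi^*=\Psi(z^+)$ and $x^+=X(z^+)$. The optimality condition says that $(x^+,z^+)$ is complementary. We approach $z^+$ through the proximal points

$$J(v)=\arg\min_\zeta\Psi_v(\zeta),\qquad \Psi_v(\zeta)=\Psi(\zeta)+\frac1{2t}\|\zeta-v\|^2 .$$

### 2.3. Numerical algorithms based on the multilevel dual approach

The vector $X(\zeta)$ is stored implicitly, as

$$X(\zeta)=y+\sum_\alpha w_\alpha\varphi_\alpha,\qquad w_\alpha=\frac{\gamma\langle\varphi_\alpha,\zeta-z\rangle}{a_\alpha^{-2}+t^2}. \tag{2.6}$$

Reading $X_i(\zeta)$, or changing $\zeta_i$, involves at most $\nu$ coefficients. We call $(\alpha,i)$ a *critical pair* if

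$$i\in R_\alpha\quad\text{and}\quad\min(y_i,1-y_i)\le\nu|w_\alpha|\,\|\varphi_\alpha\|_\infty. \tag{2.7}$$

If pixel $i$ belongs to no critical pair, then $0<X_i(\zeta)<1$.

The critical pairs need never be enumerated. Once $y$ is known, we sort the pixels of each $R_\alpha$ by $\min(y_i,1-y_i)$, at total cost $\lesssim n$. The pairs with a given $\alpha$ then form an initial segment of the sorted list, whose length is found by bisection. We keep these lengths in a binary tree of partial sums. Drawing a uniformly random critical pair costs $\lesssim1$, and so does updating the structure after a change of one $\zeta_i$.

Let $\tau=e^{-C_1\Lambda}$. Here $C_1$ is a sufficiently large constant, and $C_2$ below is sufficiently large in terms of $C_1$.

> **Algorithm 1: Approximation of $J(v)$, starting from $\zeta$**
>
> Initialize $S=\operatorname{supp}\zeta\cup\operatorname{supp}v$, and set a clock to $0$. The *list* consists of the elements of $S$ and the current critical pairs, and $b$ is its length.
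>
> While $b>0$ and the clock is below $C_2\Lambda$, Do
>
> 1) Draw an entry of the list uniformly, let $i$ be its pixel, and advance the clock by $1/b$.
> 2) Minimize $\Psi_v$ exactly over $\zeta_i$. Add $i$ to $S$, and update (2.6) and the tree.
>
> End Do
>
> Set $\zeta_i=0$ for all $i\in S$ with $|\zeta_i|\le\tau$, update the structure, and return $\zeta$.

> **Algorithm 2: The multilevel dual algorithm for (1.1)**
>
> Initialize $(x,z)=(0,0)$. For each stage, put $\theta=\sqrt{t/(4\Gamma)}$ and repeat the following $\lceil C_2\Gamma\Lambda\rceil$ times.
>
> 1) Compute $r$ and $y$, build the structure above with $w=0$, and set $\zeta^0=v^0=z$.
> 2) For $j=0,\dots,\lceil C_2\Lambda/\theta\rceil$, obtain $\zeta^{j+1}$ from Algorithm 1 with $v=v^j$, starting from $\zeta^j$, and set
> $$v^{j+1}=\zeta^{j+1}+\frac{1-\theta}{1+\theta}(\zeta^{j+1}-\zeta^j).$$
> 3) With the last $\zeta$, compute $q=X(\zeta)-\zeta$. Set $x=P_\Omega q$ and $z=x-q$.
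>
> After the last stage, return $x$.

**Remark 2.1.** Here $P_\Omega$ denotes clipping, so Step 3 always produces a complementary pair. The vectors $\zeta^j$ and $v^j$ are stored sparsely, and the tree is retained from one call of Algorithm 1 to the next. Step 2 therefore requires no pass over all pixels.

## 3. Convergence

We analyse the three loops from the inside out. A call of Algorithm 1 *succeeds* if $\|\zeta-J(v)\|\le\tau$ when its loop ends. The returned vector is then within $(1+\sqrt n)\tau$ of $J(v)$, and its support is contained in that of $J(v)$.

**Lemma 3.1.** *The loop of Algorithm 1 never increases $\Psi_v$. If the initial value of $\Psi_v-\min\Psi_v$ is $g_0$, the call fails with probability at most $2g_0\tau^{-2}e^{-C_2\Lambda/2}$. Its cost is always $\lesssim n$. If initially $|S|\le k_1$, and the number of critical pairs stays at most $k_1$ during the loop, the expected cost is $\lesssim1+k_1$.*

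*Proof.* Let $g$ be the current gap, $\delta=J(v)-\zeta$, and

$$\chi_i(s)=\max(0,-s)+(s-v_i)^2/(2t).$$

The function $\chi_i$ is $1/t$-strongly convex. Hence moving $\zeta_i$ by $\delta_i/2$ changes $\Psi_v$ by at most

$$\tfrac12\big[X_i(\zeta)\delta_i+\chi_i(\zeta_i+\delta_i)-\chi_i(\zeta_i)\big]+\tfrac18(G_{ii}-1/t)\delta_i^2 .$$

By (2.3) and convexity, these bounds sum to at most $-g/2$. Thus the decreases offered by the $n$ exact coordinate steps sum to at least $g/2$.

A pixel absent from the list has $\zeta_i=v_i=0$ and $0<X_i(\zeta)<1$, so it offers no decrease. The expected decrease in one step is therefore at least $g/(2b)$, and $g\,e^{\mathrm{clock}/2}$ is a supermartingale. An empty list means $g=0$, so the expected final gap is at most $g_0e^{-C_2\Lambda/2}$. Since $g\ge\|\zeta-J(v)\|^2/2$, Markov's inequality bounds the probability of failure.

The number of steps is at most $(C_2\Lambda+1)\max b$, and always $b\le(\nu+1)n$. Under the last hypothesis, $S$ grows in a given step with probability at most $k_1/b$. Its expected total growth is then at most $k_1(C_2\Lambda+1)$, so $\mathbb E\max b\lesssim k_1$. □

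We call a quantity *negligible* if it is at most $\tau e^{C\Lambda}$, with $C$ independent of $C_1$ and $C_2$. The choice of $C_1$ makes such quantities smaller than any required fixed power of $\varepsilon/n$.

**Lemma 3.2.** *Suppose that $\|r\|_G\le e^{C\Lambda}$, and that the calls in Step 2 preceding call $j$ have succeeded. Then, up to a negligible term, every $\zeta$ visited in the loop of call $j$ satisfies*

$$\Psi_{v^j}(\zeta)-\Psi^*+\|\zeta-z\|_G^2+\|J(v^j)-z\|_G^2+\frac1t\|J(v^j)-v^j\|^2\le C\|r\|_G^2 . \tag{3.1}$$

*If all calls succeed, the last $\zeta$ is at negligible distance from $z^+$.*

*Proof.* The function $\Psi$ is $1$-strongly convex in $\|\cdot\|_G$. By complementarity, $y-x=-Gr$ is a subgradient at $z$. Hence

$$\tfrac12\|\zeta-z^+\|_G^2\le\Psi(\zeta)-\Psi^*\quad\text{for all }\zeta,\qquad \Psi(z)-\Psi^*\le\tfrac12\|r\|_G^2. \tag{3.2}$$

The Moreau envelope $E(v)=\min\Psi_v$ attains its minimum $\Psi^*$ at $z^+$. Its gradient $(v-J(v))/t$ is $1/t$-Lipschitz, and it is $\mu$-strongly convex with $\mu=1/(4\Gamma)=\theta^2/t$. Step 2 is an inexact form of Nesterov's method for $E$, and we use the usual potential [1,18]. Define $p^j$ by $(1+\theta)v^j=\zeta^j+\theta p^j$, and let

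$$W_j=E(\zeta^j)-\Psi^*+\frac\mu2\|p^j-z^+\|^2 .$$

By (3.2), $W_0\le\|r\|_G^2$.

Suppose first that $\zeta^{j+1}=J(v^j)$, and write $g=\nabla E(v^j)$. Then $p^{j+1}=(1-\theta)p^j+\theta v^j-\theta g/\mu$. With $m=v^j-(1-\theta)\zeta^j-\theta z^+$, we have

$$\frac\mu2\|p^{j+1}-z^+\|^2\le\frac{(1-\theta)\mu}2\|p^j-z^+\|^2+\frac{\theta\mu}2\|v^j-z^+\|^2-\langle g,m\rangle+\frac t2\|g\|^2,$$

$$E(\zeta^{j+1})\le(1-\theta)E(\zeta^j)+\theta\Psi^*-\frac{\theta\mu}2\|v^j-z^+\|^2+\langle g,m\rangle-\frac t2\|g\|^2 .$$

Adding these inequalities gives $W_{j+1}\le(1-\theta)W_j$.

Now $\sqrt{E-\Psi^*}$ is $(2t)^{-1/2}$-Lipschitz, and an error $e$ in $\zeta^{j+1}$ changes $p^{j+1}$ by $e/\theta$. A successful call therefore gives

$$\sqrt{W_{j+1}}\le\sqrt{1-\theta}\,\sqrt{W_j}+t^{-1/2}(1+\sqrt n)\tau .$$

Thus $W_j\le\|r\|_G^2$ up to a negligible term, and the last $W_j$ is negligible. This proves the final assertion.

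Next, $\|v^j-\zeta^j\|^2/t\le\mu\|p^j-\zeta^j\|^2\le4W_j$. The same Lipschitz bound yields

$$\Psi(J(v^j))-\Psi^*+\frac1{2t}\|J(v^j)-v^j\|^2=E(v^j)-\Psi^*\le6W_j. \tag{3.3}$$

Together with (3.2), this bounds the last two terms on the left of (3.1).

For $j\ge1$, the point $\zeta^j$ is negligibly far from $J(v^{j-1})$, near which $\Psi$ is $e^{C\Lambda}$-Lipschitz. So $\Psi_{v^j}(\zeta^j)-\Psi^*\le6W_{j-1}+2W_j$ up to a negligible term. For $j=0$ we use (3.2) instead. The loop does not increase $\Psi_{v^j}$, and $\Psi\le\Psi_{v^j}$. Another use of (3.2) bounds the remaining terms. □

**Lemma 3.3.** *Every complementary pair satisfies $\|x-x_F\|_H\le\sqrt\Gamma\,\|r\|_G$. If $\|r\|_G\le e^{C\Lambda}$ and all calls in Step 2 succeed, the new residual has $G$-norm at most $(1-1/\Gamma)\|r\|_G$ plus a negligible term.*

*Proof.* By (2.4), $\|x-x_F\|_H^2\le\langle r,x-x_F\rangle$. The first claim follows because $H^{-1}\preceq\Gamma G$.

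For the second, $G^{-1}(x^+-x)=z^+-z-r$, so (2.4) gives $\|x^+-x\|_{G^{-1}}\le\|r\|_G$. Moreover,

$$\nabla F(x^+)-z^+=(H-G^{-1})(x^+-x).$$

By (2.3), this vector has $G$-norm at most $(1-1/\Gamma)\|r\|_G$. Step 3 is an $e^{C\Lambda}$-Lipschitz function of $\zeta$ that sends $z^+$ to $(x^+,z^+)$, so Lemma 3.2 completes the proof. □

**Theorem 3.1.** *Assume* (A1)–(A3). *For all $c$ and $d$, Algorithm 2 uses $\lesssim n/\sqrt\lambda$ operations and returns $x\in\Omega$. With probability at least $1-1/n$, it satisfies $\|x-x^*\|\le\varepsilon$.*

*Proof.* The first residual is $\nabla f(0)$. If a stage with parameter $t$ ends with residual $r$, the next stage begins with residual

$$\nabla f(x)-z=r-t^2(x-x^\circ). \tag{3.4}$$

Here $\|x-x^\circ\|\le\sqrt n$. As long as all calls succeed, Lemma 3.3 shows inductively that the residuals obey one bound $e^{C\Lambda}$, and that each stage ends with a negligible residual. Applied to the last stage, it gives $\|x-x^*\|\le\varepsilon$.

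There are $O(\log n)$ stages and $\lesssim\lambda^{-1/2}$ calls in all. By (3.1) and Lemma 3.1, a first failure occurs with probability at most $1/n$ when $C_2$ is large. Each call costs $\lesssim n$, as does each execution of Steps 1 and 3. □

## 4. Nearly Linear Complexity

We now suppose that $c$ is a noisy observation of an image $\bar x\in\Omega$. Let $u_i=\min(\bar x_i,1-\bar x_i)$, and let $k$ be the number of pixels with $u_i=0$.

**Definition 4.1.** For $K\ge1$, the image $\bar x$ is *$K$-regular* if the following hold for every $s\ge\sqrt\lambda$.

* **(R1)** Each rectangle $R$ contains at most $K(1+s|R|)$ pixels with $0<u_i\le s$.
* **(R2)** Each $x\in\Omega$ with $\|A(x-\bar x)\|\le s^2\sqrt n$ satisfies $\|x-\bar x\|\le Ks\sqrt n$.

The first condition says that nearly saturated pixels do not cluster. The second says that the box gives the inverse problem a weak form of stability. Both are automatic for $s\ge1$. From here on, $\lesssim$ may also hide a fixed power of $K$. The algorithm does not use $K$ or $\bar x$.

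**Lemma 4.1.** *Let $\bar x$ satisfy* (R1), *let $\sqrt\lambda\le s\le1$, and suppose that $\sum_\alpha(a_\alpha^{-2}+s^2)w_\alpha^2\lesssim s^4n$. Then the number of pixels with*

$$u_i\le s+\sum_{\alpha:\,i\in R_\alpha}|w_\alpha|a_\alpha^{-1/2}$$

*is $\lesssim k+sn$.*

*Proof.* Applying (R1) to the whole image, we find $\lesssim k+sn$ pixels with $u_i\le2s$. Any other pixel in question lies in some $R_\alpha$ with

$$2s<u_i\le b_\alpha:=2\nu|w_\alpha|a_\alpha^{-1/2}.$$

By (R1), the number of these pixels is at most

$$\sum_{b_\alpha>s}K(1+4b_\alpha a_\alpha)\lesssim\sum_\alpha\Big(\frac{b_\alpha^2}{s^2}+\frac{b_\alpha^2a_\alpha}{s}\Big)\lesssim\frac1{s^3}\sum_\alpha\Big(\frac s{a_\alpha}+s^2\Big)w_\alpha^2\lesssim sn .$$

The last step uses $2s/a_\alpha\le a_\alpha^{-2}+s^2$. □

**Theorem 4.1.** *Assume* (A1)–(A3). *Let $\bar x$ be $K$-regular, and suppose that*

$$\|c-A\bar x\|\le K\lambda\sqrt n,\qquad\|d\|\le K\sqrt n. \tag{4.1}$$

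*Then the expected number of operations of Algorithm 2 is $\lesssim n+k/\sqrt\lambda$.*

*Proof.* By Theorem 3.1 and its proof, runs containing a failed call have probability at most $1/n$ and cost $\lesssim n^{5/4}$. It therefore suffices to bound the expected cost of a call, given that all earlier calls have succeeded. Fix its stage and put $s=\sqrt t$. We shall use $\|\cdot\|_s\le s^{-1}\|\cdot\|_t$.

*The residual.* We have $F(x_F)\le F(\bar x)\lesssim t^2n$, so $\|A(x_F-\bar x)\|\lesssim s^2\sqrt n$. By (R2), $\|x_F-\bar x\|\lesssim s\sqrt n$, and hence

$$\|x_F-\bar x\|_s\lesssim s^2\sqrt n. \tag{4.2}$$

This estimate holds for every centre $x^\circ\in\Omega$, so its constant does not grow from stage to stage.

Each stage ends negligibly far from its minimizer, and consecutive values of $t$ differ by a factor at most two. In (3.4) we thus have $\|x-x^\circ\|\lesssim\sqrt{tn}$. For the first stage this is trivial, since there $t>1/2$, and its initial residual has norm $\lesssim\sqrt n$. Using $G\preceq t^{-2}I$ and Lemma 3.3, we conclude that throughout every stage

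$$\|r\|_G^2\lesssim t^3n. \tag{4.3}$$

By Lemma 3.3 and (2.3), both $x-x_F$ and $y-x$ have $\|\cdot\|_t$-norm $\lesssim t^{3/2}\sqrt n$. By (3.1), so does $X(J(v^j))-y$. Combining these bounds with (4.2) gives

$$\|y-\bar x\|_s+\|X(J(v^j))-\bar x\|_s\lesssim s^2\sqrt n. \tag{4.4}$$

By Lemma 2.1(ii), each vector in (4.4) has an expansion whose coefficients satisfy the hypothesis of Lemma 4.1.

*The critical pairs.* By (3.1) and (4.3), the coefficients (2.6) satisfy

$$\sum_\alpha(a_\alpha^{-2}+s^2)w_\alpha^2\le\frac1t\sum_\alpha(a_\alpha^{-2}+t^2)w_\alpha^2=\frac\gamma t\|\zeta-z\|_G^2\lesssim s^4n$$

at every step of the loop. If $(\alpha,i)$ is critical, then

$$u_i\le|y_i-\bar x_i|+C\nu|w_\alpha|a_\alpha^{-1/2}.$$

Let $w'$ be the coefficients of $y-\bar x$, and apply Lemma 4.1 to $C(|w'_\alpha|+\nu|w_\alpha|)$. Since a pixel belongs to at most $\nu$ pairs, there are always $\lesssim k+sn$ critical pairs.

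*The supports.* Write $J=J(v^j)$. If $J_i\ne0$, optimality gives $X_i(J)+(J_i-v^j_i)/t\in\{0,1\}$, and so

$$u_i\le|X_i(J)-\bar x_i|+|J_i-v_i^j|/t .$$

By (3.1) and (4.3), $\|J-v^j\|^2\lesssim t^4n$. The last term therefore exceeds $s$ at $\lesssim tn$ pixels. Lemma 4.1 and (4.4) count the other pixels, giving $|\operatorname{supp}J|\lesssim k+sn$. The output of a successful call inherits this bound.

The starting vector $z$ obeys the same bound, because $z_i\ne0$ implies $u_i\le|x_i-\bar x_i|$, and $\|x-\bar x\|_s\lesssim s^2\sqrt n$. For $j\ge1$, $v^j$ is a combination of $\zeta^j$ and $\zeta^{j-1}$. Thus every call starts with $|S|\lesssim k+sn$.

*The total cost.* By Lemma 3.1, the expected cost of a call is $\lesssim k+\sqrt t\,n$. A stage makes $\lesssim t^{-1/2}$ calls and does $\lesssim n$ other work, so its expected cost is $\lesssim n+k/\sqrt t$. Summing over the stages proves the theorem. □

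It remains to show that regular images are common. Independence of the pixels is not needed.

**Theorem 4.2.** *Assume* (A1)–(A3), *and let $K_0\ge1$. Let $\bar x\in\Omega$ be random, and suppose that for every $i$ and every $\sqrt\lambda\le\delta\le1$,*

$$\mathbb P(\bar x_i\le\delta\mid\bar x_1,\dots,\bar x_{i-1})\ge\frac\delta{K_0},\qquad\mathbb P(0<u_i\le\delta\mid\bar x_1,\dots,\bar x_{i-1})\le K_0\delta. \tag{4.5}$$

*Then, with probability at least $1-1/n$, the image $\bar x$ is $K$-regular with $K=CK_0\log^5n$. On this event, the expected cost of Algorithm 2 is at most $C(K_0\Lambda)^C(n+k/\sqrt\lambda)$ for every $c$ and $d$ satisfying* (4.1).

*Proof.* After doubling $K$, it suffices to consider the values $s=2^j\sqrt\lambda\le1$, $j\ge0$.

Let $Y$ be the count in (R1). Successive conditioning gives $\mathbb Ee^Y\le\exp(2K_0s|R|)$. Hence $Y\le2K_0s|R|+5\log n$, except with probability $n^{-5}$. There are at most $n^2$ rectangles and at most $n$ values of $s$, so (R1) fails with probability at most $n^{-2}$.

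For (R2), fix $s$ and a number $\delta=2^ms\le1$ with $m\ge0$. For $v\in\mathbb R^n$, define

$$\Theta(v)=\sum_{i:\,v_i<-2\delta}\Big(\frac\delta{2K_0}-\mathbf 1\{\bar x_i\le\delta\}\Big).$$

By (4.5) and $1-e^{-1}>1/2$, successive conditioning gives $\mathbb Ee^{\Theta(v)}\le1$ for each fixed $v$.

Let $Z$ be an independent centred Gaussian vector with covariance $\sigma^2G_s$, where $\sigma^2=\delta^2s/(2\log n)$. By (2.3), $\mathbb P(Z_i<-\delta)\le1/n$. By Markov's inequality, $\mathbb E_Ze^{\Theta(Z)}\le n^5$, except for images of probability $n^{-5}$. We exclude these images for all pairs $(s,\delta)$, which costs probability at most $n^{-3}$.

We use the entropy inequality $\mathbb E_{P'}\Theta\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^\Theta$, valid for probability measures $P',P$ and bounded $\Theta$. Applied to the laws of $e+Z$ and $Z$, it gives, simultaneously for all $e\in\mathbb R^n$,

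$$\mathbb E_Z\Theta(e+Z)\le\frac{\Gamma\|e\|_s^2}{2\sigma^2}+5\log n. \tag{4.6}$$

Now let $e=x-\bar x$ with $x\in\Omega$. A pixel with $\bar x_i\le\delta$ has $e_i\ge-\delta$, so it enters the sum $\Theta(e+Z)$ with probability at most $1/n$. A pixel with $e_i<-2\delta$ enters with probability at least $1/2$. The left side of (4.6) is therefore at least $\delta\,\#\{e_i<-2\delta\}/(4K_0)-1$. Consequently

$$\delta^2\,\#\{i:e_i<-2\delta\}\le CK_0\log n\,\Big(\delta+\frac{\Gamma\|e\|_s^2}{\delta s}\Big).$$

Let $M\ge1$ be a power of two, and sum over $\delta=Ms,2Ms,\dots$ up to $1$. Writing $e=e_+-e_-$ for the positive and negative parts, and using $|e_i|\le1$, we obtain

$$\|e_-\|^2\le4M^2s^2n+CK_0\log n\,\Big[1+\frac\Gamma M\Big(\frac{\|Ae\|^2}{s^2}+\|e\|^2\Big)\Big]. \tag{4.7}$$

The blur kernel is nonnegative. If $h_{\max}$ is its largest entry, then

$$h_{\max}\|e_+\|\le\|Ae_+\|\le\|Ae\|+\|e_-\|.$$

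Thus $\|e\|^2\le C(\|e_-\|^2+\|Ae\|^2)$. We take $M$ to be a sufficiently large multiple of $K_0\Gamma\log n$, so that the term $\|e\|^2$ in (4.7) is absorbed. When $\|Ae\|\le s^2\sqrt n$, it follows that $\|e\|\le CMs\sqrt n$. This is (R2), and Theorem 4.1 gives the cost. □

**Remark 4.1.** Condition (4.5) holds, with $k=0$, whenever the conditional densities are bounded above and below. An example is the density proportional to $\exp(-\beta\|Bx\|^2/2)$ on $\Omega$, where $B$ is the gradient and $\beta>0$ is fixed. For Gaussian noise of level $\eta$, its maximum a posteriori estimate is (1.1) with $d=0$ and $\lambda=\eta\sqrt\beta$. Since (4.5) concerns only $\delta\ge\sqrt\lambda$, it also admits gray levels quantized with step at most $\sqrt\lambda$. The noise in (4.1) may depend on the image in any way.

These random instances are still hard for local iterations.

**Proposition 4.1.** *Assume* (A1)–(A3), *and suppose that $\hat h_1$ has a real zero. Let the pixels of $\bar x$ be independent and uniform on $[0,1]$, and let $c=A\bar x$ and $d=0$. If each entry $\tilde x_i$ of an estimate depends only on the entries of $c$ within distance $\rho\ge1$ of pixel $i$, then*

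$$\Big(\frac1n\,\mathbb E\|\tilde x-x^*\|^2\Big)^{1/2}\ge\frac1{C\rho}-C\sqrt\lambda\,\log^5n .$$

*Proof.* By (A3), we may suppose that $\rho\le N/C$. Fix $i$ and a zero $\omega$ of $\hat h_1$. Let $v$ equal $\cos(m\omega)$ at the pixels $i+(m,0)$ with $|m|\le\rho+C$, and let it vanish elsewhere. Then $Av$ vanishes within distance $\rho$ of $i$.

Put $\delta=1/(2\|v\|_1)\ge1/(C\rho)$. The set $\Omega\cap(\Omega-\delta v)$ has volume at least $1/2$. For $\bar x$ in this set, the images $\bar x$ and $\bar x+\delta v$ give the same $\tilde x_i$ but differ by $\delta$ at $i$. Their two squared errors sum to at least $\delta^2/2$, so $\mathbb E(\tilde x_i-\bar x_i)^2\ge\delta^2/8$.

On the other hand, $f(x^*)\le f(\bar x)\le C\lambda^2n$. Theorem 4.2 and (R2) give $\mathbb E\|x^*-\bar x\|^2\le C\lambda n\log^{10}n$, and the triangle inequality finishes the proof. □

Suppose that $B$ has a fixed stencil. A projected gradient step with preset step size and momentum then increases $\rho$ by only a constant. Started from $0$ or $c$, such methods need at least order $\lambda^{-1/2}/\log^5n$ full sweeps to reach root mean square accuracy $\sqrt\lambda$ on these data. Algorithm 2 reaches any accuracy $\varepsilon$ for the expected cost of $C\Lambda^C$ sweeps.

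## 5. Concluding Remarks

Under (A1)–(A3), the box-constrained problem can be solved in about $n/\sqrt\lambda$ operations for all data. Suppose further that the image is regular, with $O(\sqrt\lambda\,n)$ saturated pixels, and that the data satisfy (4.1). The constrained problem then costs no more than the unconstrained FFT solution, apart from logarithmic factors and powers of the regularity constant.

These are complexity bounds in exact arithmetic. We have not optimized the logarithmic factors or carried out experiments, and we make no claim about practical speed against the algorithms of Ref. [4]. The nearly linear bound is not proved for images with a large saturated background. Our probabilistic criterion for (R2) also requires that nearly black pixels can occur throughout the image.

The construction relies on the zeros of the transfer function being simple and lying on lines parallel to the axes. For curved zero sets, such as those of the out-of-focus blur, the question remains open.
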